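\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The profit threshold for bundled wireless service: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When wireless service providers sell unlicensed access as a separate service, competition leaves them no profit on it. Wang and Berry studied an incumbent that instead sells a bundle, whose customers spend a fraction $\alpha$ of their time on the unlicensed band, and that competes with one entrant. Their main theorem states that bundling raises both profits when $\alpha$ is below a threshold, and raises neither above it. Here, we give a short proof that uses no derivatives, for concave strictly decreasing inverse demand and convex strictly increasing congestion. Below the threshold, the conclusion holds at every pure equilibrium with no further assumption. Above it, we show by an example that the statement is false in general, and we prove it when the incumbent's unbundled profit is nondecreasing in its load up to its largest maximizer. This condition holds for all log-concave congestion costs, including linear and power costs. It cannot be weakened: whenever it fails, there is an $\alpha$ above the threshold at which no pure equilibrium satisfies the conclusion.
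\end{abstract}

\section{Introduction}
Unlicensed spectrum lets a service provider (SP) enter the wireless market without buying a license. However, all SPs on such a band share the same congestion, so they can compete there only on price. Building on models of price competition with congestion such as \cite{ao}, Nguyen et al.\ \cite{nguyen} showed that this competition brings the price of unlicensed service to zero.

Wang and Berry \cite{wb} observed that the outcome changes if an incumbent SP sells licensed and unlicensed access together at one price. Let $\alpha$ be the fraction of time that its customers spend on the unlicensed band. For one incumbent and one entrant, they identify a value $\alpha_0$ at which bundling reproduces the unbundled outcome \cite[Theorem 2]{wb}. Their main result \cite[Theorem 3]{wb} states that both SPs gain from bundling when $\alpha<\alpha_0$, and that neither gains when $\alpha>\alpha_0$. The case $\alpha=0$ reappears in their work on LTE-U \cite[Lemma 4.2]{lteu}. For goods without congestion, the ability of bundling to soften price competition is known from \cite{carbajo,chen}.

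The only proof of the threshold result that we know is the one in \cite{wb}. It passes through two auxiliary optimization problems, splits into two cases on each side of the threshold, and leaves several steps to the reader, including the positivity of the entrant's profit.

In this paper, we derive the result from one observation. Written in terms of the loads on the two bands, the incumbent's bundled profit decreases in the unlicensed load. It equals the unbundled profit when that load is the one free access would produce. Comparing profits thus amounts to comparing loads. Together with a short lemma on the entrant, this settles $\alpha\le\alpha_0$ in a few lines and in full generality.

For $\alpha>\alpha_0$, the statement in \cite{wb} cannot be proved as it stands. We give a market in which both SPs gain above the threshold. We prove the statement when the unbundled profit is nondecreasing in the licensed load up to its largest maximizer, which is automatic if the congestion cost is log-concave. In every other market, there is an $\alpha>\alpha_0$ at which no equilibrium has the stated properties. Hence our proof covers every market in which the statement holds non-vacuously. As in \cite{wb}, equilibria are in pure strategies, and their existence for $\alpha<\alpha_0$ is not proved here.

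Several ingredients are borrowed. The formula for $\alpha_0$, the equilibrium at $\alpha_0$, and the idea of holding the incumbent's customer mass fixed against a higher entrant price come from \cite{wb}. The band loads are used as variables there for the case of several entrants. The step that handles $\alpha>\alpha_0$ is an increasing differences argument in the style of \cite{topkis}, which we carry out directly.

Section \ref{sec:model} sets up the model. Sections \ref{sec:small} and \ref{sec:large} prove the threshold result, and Section \ref{sec:condition} examines the added condition. The counterexample is in Section \ref{sec:numerical}, and Section \ref{sec:conclusion} concludes. The appendices contain the remaining proofs, none of which is needed for the threshold result.

\section{System model}
\label{sec:model}
We use the model of \cite{wb}. SP 1, the incumbent, holds a licensed band of bandwidth $B>0$. It shares an unlicensed band of bandwidth $W>0$ with SP 2, the entrant. A load $X$ on a band of bandwidth $Y$ causes congestion $g(X/Y)$, where $g$ is convex and increasing with $g(0)=0$. The inverse demand $P$ is concave and decreasing with $P(0)>0$. Both functions are defined on $[0,\infty)$, and their monotonicity is understood to be strict. Let $\bar q$ be the zero of $P$.

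SP $i$ announces a price $p_i\ge0$, serves a customer mass $x_i\ge0$, and earns $\pi_i=p_ix_i$. With bundling parameter $\alpha\in[0,1]$, the loads on the licensed and unlicensed bands are
\[
l=(1-\alpha)x_1,\qquad u=\alpha x_1+x_2 .
\]
Net of congestion, the marginal customer values the two bands at
\begin{align*}
a(l,u)&=P(l+u)-g(l/B),\\
b(l,u)&=P(l+u)-g(u/W).
\end{align*}
Both functions are continuous and strictly decreasing in each argument. The customers are allocated according to the Wardrop conditions
\begin{equation}
\label{eqn:wardrop}
p_1\ge(1-\alpha)a+\alpha b,\qquad p_2\ge b,
\end{equation}
with equality for each SP that has customers. These conditions force $l+u<\bar q$. For $\alpha<1$ they have exactly one solution, since, as in \cite{bmw}, they are the optimality conditions for maximizing the strictly concave function
\[
\int_0^{l+u}\!\!P(z)dz-\int_0^l\! g\Big(\frac zB\Big)dz-\int_0^u\! g\Big(\frac zW\Big)dz-\sum_i p_ix_i
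\]
over $x_1,x_2\ge0$. An {\em equilibrium} is a pair of prices, with its allocation, from which neither SP can profitably deviate. Customer surplus is $\int_0^{l+u}[P(z)-P(l+u)]dz$, and adding the profits gives social welfare.

For $l\in[0,\bar q]$ and $p\ge0$, let $U_p(l)$ be the least $u\ge0$ with $b(l,u)\le p$. It is nonincreasing in $l$ and in $p$. We write $U=U_0$ for the unlicensed load under free access. This function is continuous, satisfies $b(l,U(l))=0$, and is positive for $l<\bar q$.

\subsection{Price competition without bundling}
\label{sec:unbundled}
In the unbundled case, the incumbent prices the two bands separately. The unlicensed band is then used at price zero, by the following argument from \cite{nguyen}. The loads depend continuously on the licensed price and the lowest unlicensed price. So if one SP had positive revenue on the unlicensed band, the other would gain by slightly undercutting it. If the band were empty, the entrant would gain by announcing a positive price below $b(l,0)=P(l)$.

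Thus $u=U(l)$, the entrant earns nothing, and the incumbent chooses $l\in[0,\bar q]$ to maximize
\[
F(l)=l\,a(l,U(l)).
\]
Let $\Pi$ be the maximum, $l^*$ the largest maximizer, and $u^*=U(l^*)$. Since $F$ is positive for small $l>0$ and negative at $\bar q$, the numbers $\Pi$, $l^*$ and $u^*$ are positive. The threshold is\footnote{Ties between maximizers are not discussed in \cite{wb}. The proof of Theorem \ref{thm:small}(b) applies to any maximizer, so only the largest one, which gives the smallest ratio, can define a threshold below which both SPs always gain.}
\[
\alpha_0=\frac{u^*}{l^*+u^*}\in(0,1).
\]

\subsection{Price competition with bundling}
\label{sec:bundled}
If $\alpha=1$, the SPs sell the same service. Zero prices form an equilibrium, and undercutting shows that every equilibrium has zero profits. From now on let $\alpha<1$, and put $r=\alpha/(1-\alpha)$. Then $u=rl+x_2$, and $\alpha-\alpha_0$ has the sign of $rl^*-u^*$. By (\ref{eqn:wardrop}), the incumbent's profit is
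\[
R(l,u)=l\,[a(l,u)+r\,b(l,u)].
\]
Our proof rests on two facts: $R$ is strictly decreasing in $u$ when $l>0$, and
\begin{equation}
\label{eqn:key}
R(l,U(l))=F(l).
\end{equation}

The entrant's Wardrop condition is equivalent to $u=\max\{rl,U_{p_2}(l)\}$. Hence, at any equilibrium and for any $y\in[0,\bar q]$,
\begin{equation}
\label{eqn:deviation}
\pi_1\ge R(y,v),\quad\text{where } v=\max\{ry,U_{p_2}(y)\}.
\end{equation}
This is trivial if $R(y,v)\le0$. Otherwise, the incumbent can obtain the loads $(y,v)$ by announcing the price $(1-\alpha)R(y,v)/y$.

\section{Profit comparison with fixed $\alpha$}
We first describe what happens when the entrant earns nothing.

\begin{lemma}
\label{lemma:entrant}
At an equilibrium with $\alpha<1$ and $\pi_2=0$, we have $u=rl\ge U(l)$, and therefore $\pi_1\le F(l)$.
\end{lemma}
\begin{IEEEproof}
Keep $p_1$ fixed. No positive price brings the entrant any customers. All positive prices therefore give the same allocation $(x_1,0)$, with $x_1$ determined by the incumbent's Wardrop condition. At this allocation $b\le p$ for every $p>0$, so $b\le0$. It then satisfies (\ref{eqn:wardrop}) for every entrant price, including zero, so it is the equilibrium allocation. Now $x_2=0$ and $b\le0$ give $u=rl\ge U(l)$, and (\ref{eqn:key}) gives $\pi_1\le F(l)$.
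\end{IEEEproof}

\subsection{The case $\alpha\le\alpha_0$}
\label{sec:small}
The next result contains Theorem 2 and the first half of Theorem 3 of \cite{wb}.

\begin{theorem}
\label{thm:small}
(a) If $\alpha<\alpha_0$, every equilibrium has $\pi_1>\Pi$ and $\pi_2>0$.

(b) If $\alpha=\alpha_0$, there is an equilibrium with the same profits, customer surplus and social welfare as the unbundled outcome $(l^*,u^*)$.
\end{theorem}
\begin{IEEEproof}
(a) Take $y=l^*$ in (\ref{eqn:deviation}). Since $rl^*<u^*$, we have $v\le u^*$, strictly if $p_2>0$. By (\ref{eqn:key}), $\pi_1\ge\Pi$, strictly if $p_2>0$. It remains to show that $\pi_2>0$. If not, Lemma \ref{lemma:entrant} gives $F(l)\ge\pi_1\ge\Pi$, so $l\le l^*$. But then $rl\le rl^*<u^*\le U(l)$, contrary to the same lemma.

(b) Here $rl^*=u^*$, so the prices $p_1=(1-\alpha_0)a(l^*,u^*)$ and $p_2=0$ give the loads $(l^*,u^*)$ with $x_2=0$. Profits and total mass, and hence surplus and welfare, are as in the unbundled case. Raising $p_2$ leaves the allocation unchanged. Against $p_2=0$, any $p_1$ gives $u\ge U(l)$, and so a profit of at most $F(l)\le\Pi$.
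\end{IEEEproof}

Intuitively, when $\alpha$ is small the incumbent can keep its unbundled licensed load without filling the unlicensed band. The entrant sells the remaining room at a positive price. This lowers the unlicensed load, which benefits the incumbent as well.

\subsection{The case $\alpha>\alpha_0$}
\label{sec:large}
Next we turn to the second half of Theorem 3 of \cite{wb}. It requires the following condition on the unbundled profit:
\begin{equation}
\label{eqn:S}
F\text{ is nondecreasing on }[0,l^*]. \tag{S}
\end{equation}

\begin{theorem}
\label{thm:large}
If (\ref{eqn:S}) holds and $\alpha>\alpha_0$, every equilibrium has $\pi_2=0$ and $\pi_1\le\Pi$.
\end{theorem}
\begin{IEEEproof}
The case $\alpha=1$ was treated in Section \ref{sec:bundled}. For $\alpha<1$, by Lemma \ref{lemma:entrant} it suffices to show that $\pi_2=0$. Suppose instead that $p=p_2>0$ and $u=U_p(l)>rl$. Then $l<l^*$, since otherwise $U_p(l)\le u^*<rl$. By continuity of $b$, we can pick $y\in(l,l^*)$ with $U_p(y)>ry$. For $z\in\{l,y\}$,
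\begin{equation}
\label{eqn:split}
R(z,U_p(z))=F(z)+z\,[\Delta(z)+rp],
\end{equation}
where, with $Q=z+U(z)$ and $\delta=U(z)-U_p(z)\ge0$,
\begin{align*}
\Delta(z)&=P(Q-\delta)-P(Q)\\
&=p-\left[g\Big(\frac{U(z)}{W}\Big)-g\Big(\frac{U(z)-\delta}{W}\Big)\right].
\end{align*}
The two lines agree because $b(z,U_p(z))=p$ and $b(z,U(z))=0$.

As $z$ goes from $l$ to $y$, $U(z)$ falls, and $Q$ rises because $P(Q)=g(U(z)/W)$. If $\delta$ rises, the first line does not fall, as $P$ is concave and decreasing. If $\delta$ does not rise, the second line does not fall, as $g$ is convex and increasing. So $\Delta(y)\ge\Delta(l)\ge0$. Since $F(y)\ge F(l)$ and $rp>0$, the profit (\ref{eqn:split}) is strictly larger at $y$ than at $l$. This contradicts (\ref{eqn:deviation}).
\end{IEEEproof}

In words, a positive entrant price only adds to the incumbent's reason to expand toward $l^*$. When $\alpha$ is large, its customers crowd out the entrant before that load is reached.

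\subsection{The condition on the unbundled profit}
\label{sec:condition}
It is natural to ask whether a weaker assumption than (\ref{eqn:S}) would do.

\begin{theorem}
\label{thm:sharp}
Condition (\ref{eqn:S}) holds if and only if, for every $\alpha>\alpha_0$, there is an equilibrium with $\pi_2=0$.
\end{theorem}

Thus Theorem \ref{thm:large} is never vacuous, and any market that it leaves out has an $\alpha>\alpha_0$ at which no equilibrium satisfies its conclusion. The condition is also easy to check for common congestion costs.

\begin{theorem}
\label{thm:logconcave}
In the model of Section \ref{sec:model}, if $\log g$ is concave on $(0,\infty)$, then (\ref{eqn:S}) holds.
\end{theorem}

This covers $g(x)=kx^\gamma$ with $k>0$ and $\gamma\ge1$, and so every specific congestion function considered in \cite{wb}. For these costs, the threshold result holds as originally stated, for all $P$, $B$ and $W$ in the model.

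\section{Numerical example}
\label{sec:numerical}
Convexity of $g$ alone does not imply (\ref{eqn:S}). Consider the market with $B=W=1$ and
\begin{equation}
\label{eqn:example}
P(q)=998-4q,\quad g(z)=\max\{z,\,9z-1318\}.
\end{equation}

\begin{theorem}
\label{thm:example}
In this market, $F$ has a unique maximizer, $\alpha_0=14/19$ and $\Pi=499^2/45<5534$. For $\alpha=4/5>\alpha_0$, the prices $p_1=147/5$ and $p_2=2$ form an equilibrium with $\pi_1=5733>\Pi$ and $\pi_2=20>0$.
\end{theorem}

Both conclusions of \cite[Theorem 3]{wb} for $\alpha>\alpha_0$ fail here. The reason is that $F$ has a second, lower peak to the left of $l^*$. The incumbent operates near that peak, which leaves room for the entrant, and the entrant's positive price lifts the incumbent's profit above $\Pi$. The total mass served is $205$, less than $l^*+u^*\approx210.7$. This is the case that the proof in \cite{wb} does not write out, treating it as analogous to the case of a larger total mass.

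\section{Conclusion}
\label{sec:conclusion}
We compared bundled and unbundled service for one incumbent and one entrant by comparing the loads on the unlicensed band. Below the threshold of Wang and Berry, both SPs gain at every equilibrium. Above it, neither gains provided that (\ref{eqn:S}) holds, and both may gain if it does not. We did not address the existence of pure equilibria below the threshold. That question, and the use of (\ref{eqn:key}) in markets with several incumbents, are possible directions for further work.

\begin{thebibliography}{9}
\bibitem{ao} D. Acemoglu and A. Ozdaglar, ``Competition and efficiency in congested markets,'' {\em Mathematics of Operations Research}, vol. 32, no. 1, 2007.
\bibitem{nguyen} T. Nguyen, H. Zhou, R. A. Berry, M. L. Honig, and R. Vohra, ``The cost of free spectrum,'' arXiv:1507.07888, 2015.
\bibitem{wb} X. Wang and R. A. Berry, ``The impact of bundling licensed and unlicensed wireless service,'' arXiv:1801.01989, 2018.
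\bibitem{lteu} X. Wang and R. A. Berry, ``Price competition with LTE-U and WiFi,'' arXiv:2001.01388, 2020.
\bibitem{carbajo} J. Carbajo, D. de Meza, and D. J. Seidmann, ``A strategic motivation for commodity bundling,'' {\em Journal of Industrial Economics}, vol. 38, no. 3, 1990.
\bibitem{chen} Y. Chen, ``Equilibrium product bundling,'' {\em Journal of Business}, vol. 70, no. 1, 1997.
\bibitem{topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' {\em Operations Research}, vol. 26, no. 2, 1978.
\bibitem{bmw} M. Beckmann, C. B. McGuire, and C. B. Winsten, {\em Studies in the Economics of Transportation}, Yale University Press, 1956.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:sharp}}
\begin{IEEEproof}
Suppose (\ref{eqn:S}) holds. The case $\alpha=1$ is in Section \ref{sec:bundled}, so let $\alpha_0<\alpha<1$, and let $m\in(0,l^*)$ solve $rm=U(m)$. Against $p_2=0$, the incumbent maximizes the continuous function $R(y,\max\{ry,U(y)\})$ over $[0,\bar q]$. On $[0,m]$ this function equals $F$ and is nondecreasing, so it has a maximizer $y\ge m$. There $x_2=0$ and $b\le0$, so no price brings the entrant any customers. This is an equilibrium with $\pi_2=0$.

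Now suppose (\ref{eqn:S}) fails, so that $F(y)>F(m)$ for some $0\le y<m<l^*$. Choose $\alpha$ so that $r=U(m)/m$. Then $r>u^*/l^*$, that is, $\alpha>\alpha_0$. The function $M(z)=R(z,rz)$ is concave on $[0,\infty)$, being $z$ times a concave decreasing function. Since $ry<U(y)$, (\ref{eqn:key}) gives
\[
M(y)\ge F(y)>F(m)=M(m).
\]
By concavity, $M(z)\le M(m)$ for all $z\ge m$. At an equilibrium with $\pi_2=0$, Lemma \ref{lemma:entrant} would give $u=rl\ge U(l)$. Hence $l\ge m$ and $\pi_1=M(l)<F(y)$. But $v\le U(y)$ in (\ref{eqn:deviation}), so $\pi_1\ge F(y)$, a contradiction.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:logconcave}}
\begin{IEEEproof}
For $l\in[0,\bar q)$, put $d(l)=P(l+U(l))=g(U(l)/W)>0$. With $t=\log d(l)$,
\[
l=P^{-1}(e^t)-Wg^{-1}(e^t).
\]
The function $P^{-1}(e^t)$ is concave and decreasing in $t$, because $P^{-1}$ is concave and decreasing. The function $g^{-1}(e^t)$ is convex and increasing, being the inverse of $\log g$. So $l$ is a concave decreasing function of $t$, and its inverse $\log d(l)$ is concave and decreasing as well.

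It follows that $\rho(l)=g(l/B)\cdot(1/d(l))$ is a product of nonnegative convex increasing functions, and so is convex and increasing. Now $F(l)=l\,d(l)\,(1-\rho(l))$. On the interval where $l>0$ and $\rho(l)<1$, which contains $(0,l^*]$, all three factors are log-concave. Hence $\log F$ is concave there, and $F$ is nondecreasing up to its maximizer $l^*$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:example}}
\begin{IEEEproof}
First consider the unbundled case. From (\ref{eqn:example}),
\[
U(l)=\min\left\{\frac{998-4l}{5},\frac{2316-4l}{13}\right\}.
\]
For $l\le164.75$ we have $g(l)=l$, so
\[
F(l)=\max\left\{\frac{l(998-9l)}{5},\frac{l(3710-49l)}{13}\right\},
\]
and $F$ is negative for larger $l$. The two parabolas have maxima $499^2/45>5533$ and $265^2/13<5402$. Hence $\Pi=499^2/45$, attained only at $l^*=499/9$. This gives $u^*=14l^*/5$ and $\alpha_0=14/19$.

Now let $\alpha=4/5$, so that $r=4$. The masses $(x_1,x_2)=(195,10)$ give $(l,u)=(39,166)$, $a=139$ and $b=2$. They satisfy (\ref{eqn:wardrop}) with equality at the stated prices, and the profits are $5733$ and $20$.

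Consider any price of the incumbent against $p_2=2$. We have $u\ge(2314-4l)/13$. Indeed, this bound equals $U_2(l)$ when $l\le42$, and it follows from $u\ge4l$ when $l\ge42$. Using also $g(l)\ge l$ and $b\le2$,
\[
R(l,u)\le l(1006-5l-4u)\le\frac{49}{13}\,l(78-l)\le5733 .
\]

Finally, consider a price $p$ of the entrant that yields $x_2>0$ against $p_1=147/5$. Then $b=p$ and $u=4l+x_2$. Also $5l<\bar q<250$, so $g(l)=l$. The Wardrop condition $a+4p\le147$ and the bound $g(u)\ge9u-1318$ give, respectively,
\begin{align*}
21l+4x_2&\ge851+4p,\\
56l+13x_2&\le2316-p .
\end{align*}
Subtracting eight times the first inequality from three times the second yields $7x_2\le140-35p$. So the entrant earns at most $5p(4-p)\le20$, and neither SP has a profitable deviation.
\end{IEEEproof}

\end{document}
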